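\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Estimating Available Bandwidth using Packet-Pair Dispersion:
A Superpolynomial Lower Bound for Long Paths of Discrete Time Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packet-pair tool sends two probes with a chosen separation and records
their separation at the receiver. We ask how many pairs it needs on a path
of $K$ links. The links are independent discrete time queues of equal
capacity, with Poisson cross traffic and loads in a fixed interval
$[a,b]\subset(0,1)$. Different pairs see independent queue states. We prove
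that no polynomial number of pairs suffices to estimate the available
bandwidth to any fixed nontrivial accuracy, even if the separations are
chosen adaptively. With polynomially many pairs, a path containing a link of
load $b$ can be indistinguishable from a path whose loads are all close to
$a$. We also show that $K^{O(\log K)}$ pairs suffice for any fixed accuracy.

Estimating all the link loads to nontrivial accuracy needs $e^{\Omega(K)}$
back-to-back pairs, and $e^{\Omega(K^{1/3})}$ pairs with adaptive
separations, although the loads are identifiable. All the lower bounds are
for the worst case as $K\to\infty$. In contrast, polynomially many probes
find the available bandwidth when sent in long trains, and find all the
loads of a multicast tree that branches at every internal node.
\end{abstract}

\section{Introduction and Background}

The available bandwidth of a network path is the smallest amount of
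capacity that cross traffic leaves unused on any of its links. An end host
has to infer it from probes. The lightest method, which goes back to the
packet pairs of \cite{Keshav}, is to send two probes with a known separation
and to measure their separation at the receiver. It needs no clock
synchronization and hardly loads the network. Spruce \cite{Spruce} is a tool
of this kind. Other tools, such as \texttt{pathload} \cite{Jain}, send long
trains of probes that briefly congest the path. A basic question is whether
pairs can do the work of trains if their output is processed well enough.

For one link there is a substantial theory. The mean dispersion is analysed
in \cite{Liu07}, and the law of the cross traffic is recovered from probe
delays in \cite{Machiraju}. For several links, \cite{Liu08} shows that bursty
cross traffic biases the estimators based on a fluid model, and that the bias
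vanishes for long trains. This leaves open what can be done with the whole
distribution of the pair dispersion. Service curves are estimated in
\cite{Liebeherr}. Inverse problems for product-form networks are solved from
probe delays in \cite{BKV} and, recently, from passive end-to-end records in
\cite{GM}. These works treat a fixed network. We know of no earlier result
showing that the number of pairs needed by every estimator must grow rapidly
with the number of links.

The closest work is that of Dey, Manjunath and Chakraborty \cite{DMC}. They
model the links as independent discrete time queues, compute the exact law of
the output separation, and fit the link loads to the observed law. On a path
of two queues their cost function has a long, almost flat valley. On a path
of three queues their estimates fail to converge, and they conjecture a
two-dimensional valley. On a multicast tree the estimates are much better.
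Their experiments do not say whether the fault lies with the estimator, with
the choice of input separation, or with packet pairs themselves.

In this paper we show that on long paths it lies with packet pairs. We use
the model of \cite{DMC}, with $K$ links of equal capacity, Poisson cross
traffic, loads in $[a,b]\subset(0,1)$, and independent pairs of which only
the output separation is observed. The results are as follows.
\begin{enumerate}
\item Fix $a<a'<b$. Deciding whether all loads are at most $a'$, or some link
has load $b$, needs more than any polynomial in $K$ pairs, however the input
separations are chosen (Theorem~\ref{th:lower}). For example, a link that is
$99\%$ utilized can be hidden among links that are at most $1\%$ utilized.
\item For any fixed accuracy, $K^{O(\log K)}$ pairs suffice to estimate the
available bandwidth (Theorem~\ref{th:upper}).
\item With $n$ back-to-back pairs, the valley meets every subspace of
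dimension at least $C(\sqrt{K\log n}+\log n)$ in the space of loads. Beating
the trivial estimate of the loads needs $e^{\Omega(K)}$ such pairs, and
$e^{\Omega(K^{1/3})}$ pairs with adaptive separations
(Theorem~\ref{th:loads}).
\end{enumerate}
The lower bounds hold even though the estimator knows $K$ and knows that the
traffic is Poisson. They therefore hold for every larger class of paths.

The approach is as follows. While the probes are far apart, each link adds an
independent increment to their separation, and two paths could be made to
look alike by matching moments. When the probes are close they share busy
periods. The links then no longer commute, and a tool is free to exploit
this. We show that a segment between two long homogeneous stretches is
nevertheless visible, to any given polynomial precision, only through
boundedly many linear functionals of its transition matrix. These depend
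nonlinearly on the loads, and we have no formula for them. We match them by a
general lemma: a map of bounded interaction order, from many variables to a
space of bounded dimension, cannot always detect one outlying variable.

Section~\ref{s:notation} describes the model. Sections~\ref{s:one} and
\ref{s:series} study one queue and a long series of queues.
Section~\ref{s:avail} treats the available bandwidth and
Section~\ref{s:loads} the individual loads. Section~\ref{s:other} gives
polynomial bounds for the standard train and multicast methods in the same
model. We discuss the scope of the results in Section~\ref{s:disc}.

\section{Notation and Preliminaries}
\label{s:notation}

Fix $0<a<b<1$. Unless stated otherwise, $c$ and $C$ are positive constants
that depend only on $a$ and $b$ and may change from line to line.

A link is an FCFS queue that serves one packet per slot. The numbers $A_i$ of
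cross packets arriving in the slots are i.i.d.\ Poisson with mean
$\lambda\in[a,b]$, the \emph{load}. Write $A_{i,m}=A_i+\cdots+A_m$. The queue
length just after the arrivals satisfies
\begin{equation}
Q_{i+1}=(Q_i-1)^++A_{i+1}. \label{e:queue}
\end{equation}
With $P_\lambda(z)=e^{\lambda(z-1)}$, its stationary law $\pi_\lambda$ has
generating function
\[
\cQ_\lambda(z)=\frac{(1-\lambda)(z-1)P_\lambda(z)}{z-P_\lambda(z)}.
\]
Define $\gamma=\gamma(\lambda)>0$ by $\lambda=\gamma/(e^\gamma-1)$; it
decreases with $\lambda$. We have $|P_\lambda(z)|<|z|$ for
$1<|z|\le e^\gamma$, except at $z=e^\gamma$. By Rouch\'e's theorem, the only
zeros of $z-P_\lambda(z)$ in $|z|\le e^\gamma$ are the simple zeros $1$ and
$e^\gamma$. Hence in this disc $\cQ_\lambda$ has no zero, and its only
singularity is a simple pole at $e^\gamma$. We write $\sigma_\lambda$ for the
law of the difference of two independent variables with law $\pi_\lambda$.

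Each probe needs one slot of service and joins behind the cross packets of
its slot. The first probe arrives in slot $0$ and finds $Q_0\sim\pi_\lambda$.
The second arrives in slot $m\ge1$. Let $\tilde Q_i$ follow \eqref{e:queue}
from $\tilde Q_0=Q_0+1$. The output separation is
\begin{equation}
d(m)=m+\tilde Q_m-Q_0. \label{e:disp}
\end{equation}
Let $T_\lambda(m,s)=\Pr(d(m)=s)$ for $m,s\ge1$. A path of independent queues
with loads $\Lambda=(\lambda_1,\ldots,\lambda_K)$ and fixed transfer delays
has transition matrix \cite{DMC} and available bandwidth
\[
T_\Lambda=T_{\lambda_1}\cdots T_{\lambda_K},\qquad
\beta(\Lambda)=1-\max_k\lambda_k .
\]

A \emph{pair scheme} sends $n$ pairs. It may choose each input separation $m$
at random and as a function of the earlier observations. It then receives a
fresh sample from row $m$ of $T_\Lambda$. Pairs with $m=1$ are
\emph{back-to-back}. A scheme \emph{solves} a problem if it is correct with
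probability at least $2/3$ for every admissible $\Lambda\in[a,b]^K$. Note that
$\beta$ and every load can be estimated to within $(b-a)/2$ without probing.

Let $\|X\|=\sup_m\sum_s|X(m,s)|$. Runs of a scheme on two paths can be
coupled so that, while they agree, the next observations differ with
probability at most $\frac12\|T_\Lambda-T_{\Lambda'}\|$. So if no answer is
correct for both paths, a scheme that solves the problem has
\begin{equation}
n\ge \frac{2}{3\,\|T_\Lambda-T_{\Lambda'}\|}. \label{e:test}
\end{equation}

\section{Passage of a Probe Pair through One Queue}
\label{s:one}

In this section we show that $T_\lambda$ is a step of a reflected random walk
plus a correction that matters only at small separations.

For an even summable sequence $x$ on $\mathbb Z$, define the symmetric matrix
\[
R(x)(m,s)=x(s-m)+x(s+m-1),\qquad m,s\ge1 .
\]
It acts as convolution with $x$ on sequences extended by $f(1-m)=f(m)$.
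Hence $R(x)R(y)=R(x*y)$. For $\rho>0$, a sequence $f$ on $\{1,2,\ldots\}$ and
a matrix $E$, put
\[
|x|_\rho=\sum_k|x(k)|e^{\rho|k|},\quad
|f|_\rho=\sum_m|f(m)|e^{\rho m},\quad
|E|_\rho=\sum_{m,s}|E(m,s)|e^{\rho(m+s)} .
\]
Let $\cE_\rho$ be the space of $f$ with $|f|_\rho<\infty$. Let $\cA_\rho$ be
the space of matrices $X=R(x)+E$ with $|X|_\rho:=|x|_\rho+|E|_\rho<\infty$.
The decomposition is unique, because $x(k)=\lim_m X(m,m+k)$. We have
$\|X\|\le|X|_\rho$ and $|R(x)f|_\rho\le|x|_\rho|f|_\rho$, and $\cA_\rho$ is a
Banach algebra.

\begin{lemma}\label{l:one}
There is $\rho_0\in(0,1]$ such that $\lambda\mapsto T_\lambda$ is a
real-analytic map from $[a,b]$ to $\cA_{2\rho_0}$. Its decomposition is
$T_\lambda=R(\sigma_\lambda)+E_\lambda$, and the rows of $E_\lambda$ sum to
zero.
\end{lemma}

\begin{proof}
Fix $1<z_0<e^{\gamma(b)}$. For $\lambda$ in a small complex neighbourhood of
$[a,b]$, the function $\cQ_\lambda$ is analytic and uniformly bounded on
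$|z|\le z_0$. Its coefficients are analytic in $\lambda$, with
$|\pi_\lambda(q)|\le Cz_0^{-q}$. Hence $|\sigma_\lambda(k)|\le Cz_0^{-|k|}$.

Give $(q,q',A_1,\ldots,A_m)$ the weight
$\pi_\lambda(q)\pi_\lambda(q')\prod_i e^{-\lambda}\lambda^{A_i}/A_i!$. Run
\eqref{e:queue} from $q+1$ and from $q'$ with these arrivals, and add $m-q$ to
each value at time $m$. The first result equals $s$ with total weight
$T_\lambda(m,s)$. By stationarity, the second does so with total weight
$\sigma_\lambda(s-m)$. The first statement defines $T_\lambda$ for complex
$\lambda$, and the second extends by analytic continuation.

Put $V=q+q'+1+A_{1,m}$. Both results are at most $m+V$. They differ only if
the longer queue is at least $2$ in each of the slots $0,\ldots,m-1$, which
forces $V\ge m$. We bound the indicator of this event by $e^{\theta(V-m)}$.
For $\theta,\rho>0$ with $e^{\theta+\rho}<z_0$, this gives
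\[
\sum_{s\ge1}|T_\lambda(m,s)-\sigma_\lambda(s-m)|e^{\rho(m+s)}
\le C_{\theta,\rho}\exp\bigl\{m\bigl(2\rho-\theta+|\lambda|e^{\theta+\rho}
-\operatorname{Re}\lambda\bigr)\bigr\}.
\]
Choose $\theta$ so small that $b(e^\theta-1)<\theta$. Then choose $\rho$ and
the neighbourhood so small that the coefficient of $m$ is uniformly negative.
The reflected term $\sigma_\lambda(s+m-1)$ is also summable against
$e^{\rho(m+s)}$. So $|T_\lambda|_\rho$ is uniformly bounded. If
$2\rho_0<\rho$, the finite truncations of $\sigma_\lambda$ and $E_\lambda$,
which are analytic in $\lambda$, converge uniformly in $\cA_{2\rho_0}$. This
proves analyticity. Finally, $T_\lambda$ and $R(\sigma_\lambda)$ are both
stochastic for real $\lambda$.
\end{proof}

Links of load $a$ will serve as a background. We write
\[
B=T_a,\qquad \Delta=I-B,\qquad L=R(2\delta_0-\delta_1-\delta_{-1}),
\]
where $\delta_k$ is the unit mass at $k$. Consider the function
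\[
\frac{2-z-z^{-1}}{1-\cQ_a(z)\cQ_a(1/z)} .
\]
On the unit circle the denominator vanishes only at $z=1$, since $\pi_a(0)$
and $\pi_a(1)$ are positive. That zero has order exactly two, since $\pi_a$
has positive variance. So the function is analytic near the circle, and its
Laurent coefficients form an even sequence $\eta$ with exponential decay. We
decrease $\rho_0$ so that $|\eta|_{\rho_0}<\infty$. Then
$(I-R(\sigma_a))R(\eta)=L$, that is,
\begin{equation}
L=\Delta R(\eta)+E_aR(\eta). \label{e:lap}
\end{equation}

\section{Passage of a Probe Pair through a Long Series of Queues}
\label{s:series}

We now consider a segment with transition matrix $W$ placed between two runs
of $N$ background links. We ask how much of $W$ can be seen in $B^NWB^N$.

\subsection{Smoothing and Growth}

The first estimate uses the standard supermartingale bound on a coupling time
(compare \cite[Chapter~17]{LPW}).

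\begin{lemma}\label{l:smooth}
For $\lambda\in[a,b]$ and $N\ge1$ we have
$\|(T_\lambda-I)B^N\|\le CN^{-1/2}$. Also,
$\|\Delta^iB^N\|\le(Cj/N)^{i/2}$ whenever $0\le i\le j\le N$ and $j\ge1$.
\end{lemma}

\begin{proof}
Evaluate \eqref{e:disp} at $m<m'$ with the same $Q_0$ and the same arrivals,
of load $a$. The difference $d(m')-d(m)$ has three properties.
\begin{enumerate}
\item It is nonnegative, because $\tilde Q$ falls by at most one per slot.
\item Its mean is at most $m'-m$, because $\tilde Q_i-Q_i$ is nonincreasing
in $i$ and $Q_i$ is stationary.
\item It equals $m'-m$ with probability at most $e^{-a}$, because it is the
sum of $A_{m'}$ and a variable independent of $A_{m'}$.
\end{enumerate}
Start from the separations $m$ and $m+1$ and use this coupling at every link.
The difference $Z_k$ after $k$ links is a nonnegative supermartingale, absorbed
at $0$, with $Z_0=1$.

Let $h=\lceil\sqrt N\rceil$. Put $\phi(z)=z-z^2/(2h)$ for $z\le h$ and
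$\phi(z)=h/2$ for $z\ge h$. This function is concave and nondecreasing. Its
tangent at an integer $1\le z<h$ exceeds it by at least $1/(2h)$ at every
other nonnegative integer. Therefore
\[
\EE\phi(Z_{k+1})\le\EE\phi(Z_k)-\frac{1-e^{-a}}{2h}\Pr(1\le Z_k<h).
\]
Thus $\sum_{k<N}\Pr(1\le Z_k<h)\le Ch$. Also $\Pr(Z_k\ge h)\le1/h$, and
$\Pr(Z_k\ge1)$ is nonincreasing. Hence
$\Pr(Z_N\ge1)\le Ch/N+1/h\le CN^{-1/2}$.

It follows that $B^Nf$ has Lipschitz constant at most $CN^{-1/2}$ when
$\sup|f|\le1$. For any load in $[a,b]$ we have
$\EE|d(m)-m|\le2\EE Q_0+1\le C$, which gives the first claim. For the second,
write $\Delta^iB^N$ as $(\Delta B^{\lfloor N/j\rfloor})^i$ times a power of
$B$.
\end{proof}

\begin{lemma}\label{l:growth}
Let $0<\rho\le\rho_0$ and $w(m)=\cosh(\rho(m-\frac12))$. Then
$T_\lambda w\le e^{C\rho^2}w$ for $\lambda\in[a,b]$. The matrix $W$ of any
segment of $\ell\ge1$ links satisfies $|W|_\rho\le C\ell e^{C\rho^2\ell}$.
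\end{lemma}

\begin{proof}
The vector $w$ is an eigenvector of $R(\sigma_\lambda)$ with eigenvalue
$\sum_k\sigma_\lambda(k)\cosh(\rho k)\le1+C\rho^2$. Since
$E_\lambda w=E_\lambda(w-1)$ and $0\le w(s)-1\le C\rho^2e^{2\rho_0s}$, every
entry of $E_\lambda w$ is at most $C\rho^2$. As $w\ge1$, the first claim
follows.

Write the matrix of link $k$ as $T_k=R_k+E_k$. Then
\[
W=R_1\cdots R_\ell+\sum_{k=1}^{\ell}R_1\cdots R_{k-1}E_kT_{k+1}\cdots T_\ell .
\]
The first term has norm at most $2e^{C\rho^2\ell}$, because
$e^{\rho|k|}\le2\cosh(\rho k)$. The weights $w(m)$ and $e^{\rho m}$ agree up
to an absolute constant. Let $|E_k|$ be the entrywise absolute value. Since
the $R_i$ are symmetric, term $k$ of the sum has norm at most
\[
Cw^{\top}R_1\cdots R_{k-1}|E_k|T_{k+1}\cdots T_\ell\,w
\le Ce^{C\rho^2\ell}\,w^{\top}|E_k|w\le Ce^{C\rho^2\ell}.\qedhere
\]
\end{proof}

\subsection{The Moments of a Segment}

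By Lemma~\ref{l:smooth}, the background suppresses any matrix that has a high
power of $\Delta$ as a left or right factor. So we divide by $\Delta$ and keep
track of the remainders.

\begin{lemma}\label{l:divide}
There are finite-dimensional spaces $F,F'\subset\cE_{\rho_0}$ and a basis
$(f_l)$ of $F$ such that the following hold for all $0<\rho\le\rho_0$.
\begin{enumerate}
\item[(a)] Every $f\in\cE_\rho$ can be written as $\varphi+\Delta g$ with
$\varphi\in F$ and $|\varphi|_\rho+|g|_\rho\le C\rho^{-2}|f|_\rho$. The same
holds with $\Delta^\top$ and $F'$ in place of $\Delta$ and $F$.
\item[(b)] Every $X\in\cA_\rho$ can be written as
$\xi I+\sum_lf_l\mu_l^\top+\Delta Y$, with $\xi\in\RR$ and
$|\xi|+\sum_l|\mu_l|_\rho+|Y|_\rho\le C\rho^{-2}|X|_\rho$.
\end{enumerate}
All the terms depend linearly on $f$ or $X$.
\end{lemma}

\begin{proof}
(a) Put $(Gf)(m)=-\sum_{s>m}(s-m)f(s)$. Taking second differences gives
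$f=(\sum_sf(s))\delta_1+LGf$. Also $|Gf|_\rho\le C\rho^{-2}|f|_\rho$, because
$\sum_{k\ge1}ke^{-\rho k}\le C\rho^{-2}$. By \eqref{e:lap},
\begin{equation}
f=\Delta R(\eta)Gf+Sf,\qquad
Sf:=\Bigl(\sum_sf(s)\Bigr)\delta_1+E_aR(\eta)Gf, \label{e:S}
\end{equation}
and $|Sf|_{\rho_0}\le C\rho^{-2}|f|_\rho$.

First let $\rho=\rho_0$. The operator $S$ is compact on $\cE_{\rho_0}$, since
$E_a$ is a norm limit of finite matrices. By the Riesz theory of compact
operators \cite[Chapter~4]{Rudin}, $I-S$ has a finite-dimensional kernel and a
closed range of finite codimension. So the range has a finite-dimensional
complement $F$, and $I-S$ has a bounded right inverse on the range. Since
$I-S=\Delta R(\eta)G$, this proves (a) for $\rho_0$. For general $\rho$, apply
this case to the term $Sf$ in \eqref{e:S}. The proof for $\Delta^\top$ is the
same, with $E_a^\top$ in place of $E_a$.

(b) Let $X=R(x)+E$. Put $\xi=\sum_kx(k)$ and
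$y(k)=-\sum_{s>|k|}(s-|k|)x(s)$. Then $R(x)=\xi I+LR(y)$ and
$|y|_\rho\le C\rho^{-2}|x|_\rho$. By \eqref{e:lap},
\[
X=\xi I+\Delta R(\eta*y)+E'+E,\qquad E'=E_aR(\eta*y),
\]
where $\sum_{m,s}|E'(m,s)|e^{\rho_0m+\rho s}\le C\rho^{-2}|x|_\rho$. Apply (a)
to each column of $E'$ with the weight $\rho_0$, and to each column of $E$ with
the weight $\rho$. Expanding the remainders in the basis $(f_l)$ gives the
vectors $\mu_l$.
\end{proof}

\begin{proposition}\label{p:mom}
There are constants $C_0\in\mathbb N$ and $C_1\ge1$ with the following
property. For every $j\ge1$ and $0<\rho\le\rho_0$ there is a bounded linear
map $\cM_{j,\rho}:\cA_\rho\to\RR^{C_0j^2}$ such that, if $\cM_{j,\rho}X=0$ and
$\varepsilon:=C_1\rho^{-2}\sqrt{j/N}\le\frac12$, then
\[
\|B^NXB^N\|\le C\rho^{-2}\varepsilon^{j}\,|X|_\rho .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:divide}(b) $j$ times. Then apply part (a) for
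$\Delta^\top$, $j$ times, to each row vector that appears. We obtain
\[
X=\sum_{i=0}^{j-1}\Delta^i\Bigl(\xi_iI+\sum_lf_l\mu_{il}^\top\Bigr)+\Delta^jY,
\qquad
\mu_{il}^\top=\sum_{h=0}^{j-1}\varphi_{ilh}^\top\Delta^h+\nu_{il}^\top\Delta^j,
\]
with $\varphi_{ilh}\in F'$, $|Y|_\rho\le(C\rho^{-2})^j|X|_\rho$ and
$|\nu_{il}|_\rho\le(C\rho^{-2})^{i+j+1}|X|_\rho$. Let $\cM_{j,\rho}X$ list the
$\xi_i$ and the coordinates of the $\varphi_{ilh}$, padded with zeros. There
are $j+j^2\dim F\dim F'$ of these numbers. If they all vanish, then
\[
B^NXB^N=(\Delta^jB^N)YB^N+\sum_{i,l}(\Delta^iB^N)f_l\nu_{il}^\top(\Delta^jB^N).
\]
The condition on $\varepsilon$ implies $N\ge j$. By Lemma~\ref{l:smooth}, for a
suitable $C_1$ the norm is at most
$(\varepsilon^j+C\rho^{-2}\sum_i\varepsilon^{i+j})|X|_\rho$.
\end{proof}

We call $\cM_{j,\rho}W$ the \emph{moments} of the segment $W$. Their number
does not depend on the length of the segment.

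\section{Estimating the Available Bandwidth}
\label{s:avail}

Our main result is the following.

\begin{theorem}\label{th:lower}
Let $0<a<a'<b<1$ and $\alpha>0$. For every $K\ge K_0(a,a',b,\alpha)$ there are
load vectors $\Lambda$ and $\Lambda'$ of length $K$ such that
\begin{itemize}
\item all loads in $\Lambda$ lie in $[a,a']$;
\item one load in $\Lambda'$ equals $b$ and the others lie in $[a,a']$;
\item $\|T_\Lambda-T_{\Lambda'}\|\le K^{-\alpha}$.
\end{itemize}
Consequently, a pair scheme that decides between $\beta\ge1-a'$ and
$\beta=1-b$ needs at least $\frac23K^\alpha$ pairs. For every fixed
$\delta<(b-a)/2$, the number of pairs needed to estimate $\beta$ to within
$\delta$ grows faster than every power of $K$.
\end{theorem}

\subsection{Hiding One Coordinate}

The lemma below involves no queues. Its proof uses two known ideas: a function
of low degree on a product space has bounded total influence
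\cite[Chapter~8]{OD}, and a degenerate family of vector fields can be
controlled through its largest nonvanishing minors \cite{NSW}.

\begin{lemma}\label{l:hide}
Let $a<a'<b$, let $V$ be a finite-dimensional space of real-analytic functions
on $[a,b]$, and let $r,D\ge1$. There is an integer $p$, depending only on these
data, with the following property. Suppose that each component of
$\Phi:[a,b]^p\to\RR^D$ is a linear combination of products
\[
\prod_{k\in S}v_k(t_k),\qquad S\subset\{1,\ldots,p\},\quad|S|\le r,\quad
v_k\in V .
\]
Then $\Phi(t)=\Phi(t')$ for some $t\in[a,a']^p$ and some $t'$ that has one
coordinate equal to $b$ and all the others in $[a,a']$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $a,a',b,V,r,D$, but not on $p$ or $\Phi$.

\emph{Step 1: an averaged Taylor estimate.} Let $U$ be the span of the products
of at most $D$ functions, each an element of $V$ or the derivative of one. We
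include the empty product $1$. Let $I_0$ be the middle third of $[a,a']$, with
the uniform probability measure. By analyticity, a nonzero element of $U$ does
not vanish identically on $I_0$. So $U$ has a basis $1,u_1,\ldots,u_g$ that is
orthonormal on $I_0$. Put $u=(u_1,\ldots,u_g)$.

Consider a function with values in a Euclidean space, of the form
\begin{equation}
f(t)=\sum_{|S|\le rD}f_S\Bigl(\bigotimes_{i\in S}u(t_i)\Bigr), \label{e:form}
\end{equation}
where the $f_S$ are linear maps. We use Euclidean and Hilbert--Schmidt norms,
and take expectations over $t$ uniform on $I_0^p$. Orthonormality gives
$\EE|f|^2=\sum_S|f_S|^2$. Put $h_i=u(t_i')-u(t_i)$ and expand about $t$:
\[
f(t')=\sum_Sf_S^t\Bigl(\bigotimes_{i\in S}h_i\Bigr),\qquad
f^t_\emptyset=f(t).
\]
Orthonormality again gives $\EE|f_S^t|^2=\sum_{S'\supseteq S}|f_{S'}|^2$.
Define the following functions of $t$:
\[
H(f)=\sum_S|f_S^t|^2,\qquad H_k(f)=\sum_{S\ni k}|f_S^t|^2 .
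\]
Since only sets of size at most $rD$ occur,
\begin{equation}
\EE H(f)\le2^{rD}\EE|f|^2,\qquad\sum_kH_k(f)\le rD\,H(f). \label{e:H}
\end{equation}

For $t\in I_0^p$, an index $k$ and $0<\tau\le(a'-a)/3$, consider the tube
\[
\mathcal T=\Bigl\{t':\ t_k'\in[a,b],\ \sum_{i\ne k}(t_i'-t_i)^2\le\tau^2\Bigr\}.
\]
In the tube all coordinates other than $t_k'$ lie in $[a,a']$. Moreover
$|h_k|\le C$ and $\sum_{i\ne k}|h_i|^2\le C\tau^2$. Hence the sum of
$\prod_{i\in S}|h_i|^2$ over the nonempty sets not containing $k$ is at most
$e^{C\tau^2}-1$, and the sum over all sets is at most $C$. By the
Cauchy--Schwarz inequality, for $t'\in\mathcal T$,
\begin{equation}
|f(t')-f(t)|\le C\tau\sqrt{H(f)}+C\sqrt{H_k(f)},\qquad
|f(t')|\le C\sqrt{H(f)}. \label{e:tube}
\end{equation}

\emph{Step 2: choosing the tube.} Let $J$ be the Jacobian matrix of $\Phi$, and
let $q\le D$ be its largest rank on $[a,b]^p$. If $q=0$, then $\Phi$ is constant
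and we are done. Otherwise let $\omega$ be the vector of all $q\times q$ minors
of $J$, and let $\omega_k$ be the vector of those that use column $k$. Both
have the form \eqref{e:form}, and $\sum_k|\omega_k|^2=q|\omega|^2$. By
analyticity, $\omega\ne0$ almost everywhere on $I_0^p$.

By \eqref{e:H},
$\sum_k\EE[H_k(\omega)+H(\omega_k)]\le C\,\EE|\omega|^2$. So for some $k$,
\[
\EE\bigl[H(\omega)+pH_k(\omega)+pH(\omega_k)\bigr]\le C\,\EE|\omega|^2 .
\]
Hence there is $t\in I_0^p$ with $\omega(t)\ne0$ at which
\[
H(\omega)+pH_k(\omega)+pH(\omega_k)\le C|\omega(t)|^2 .
\]
Fix this $k$ and $t$. Take $\tau$ to be a small constant, and then $p$ large.
By \eqref{e:tube}, throughout the tube,
\begin{equation}
|\omega(t')|\ge\tfrac12|\omega(t)|,\qquad
|\omega_k(t')|\le Cp^{-1/2}|\omega(t)|\le\tfrac14|\omega(t)|. \label{e:minors}
\end{equation}

\emph{Step 3: moving along a level set.} Let $J_k$ be column $k$ of $J$, and
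let $J_{-k}$ consist of the other columns. By \eqref{e:minors}, $J_{-k}$ has
rank $q$ throughout the tube. So $J_{-k}y=J_k$ is solvable there, and its
solution $y=y(t')$ of least norm is a smooth function of $t'$.

For a fixed set of $q$ columns, the sum of the squared minors is the Gram
determinant of those columns. We may therefore compute $|\omega|$ and
$|\omega_k|$ in an orthonormal basis of the column space, in which $J$ has $q$
rows. The Cauchy--Binet formula and the formula for a rank-one update of a
determinant give
\begin{align*}
|\omega|^2=\det(JJ^\top)
&=\det(J_{-k}J_{-k}^\top)\bigl(1+J_k^\top(J_{-k}J_{-k}^\top)^{-1}J_k\bigr)\\
&=\bigl(|\omega|^2-|\omega_k|^2\bigr)\bigl(1+|y|^2\bigr).
\end{align*}
Thus $|y|\le Cp^{-1/2}$ in the tube.

Start at $t$ and increase $t_k'$ at unit speed until it reaches $b$, while the
other coordinates move with velocity $-y(t')$. The derivative of $\Phi$ along
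this curve is $J_k-J_{-k}y=0$. The other coordinates travel a Euclidean
distance of at most $Cp^{-1/2}$, which is less than $\tau$ for large $p$. So
the curve stays in the tube until $t_k'=b$, and its endpoint is the required
$t'$.
\end{proof}

\subsection{Hiding a Bottleneck}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix an integer $r>6\alpha$. We choose a space $V$, an order $j$ and a number
$p$ of adjustable links, in that order, and then let $N\to\infty$. The
constants in $O(\cdot)$ may depend on these choices, but not on $N$ or the
loads.

\emph{Step 1: one link.} Put $X(\lambda)=T_\lambda-B$ and
$\cM=\cM_{r,\rho_0}$. Choose finitely many loads $s_i\in[a,b]$ such that the
vectors $\cM X(s_i)$ form a basis of the span of
$\{\cM X(\lambda):\lambda\in[a,b]\}$. Define $v_i$ and $\tilde X$ by
\[
\cM X(\lambda)=\sum_iv_i(\lambda)\,\cM X(s_i),\qquad
\tilde X(\lambda)=\sum_iv_i(\lambda)X(s_i).
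\]
The $v_i$ are real-analytic by Lemma~\ref{l:one}. Let $V$ be their span. Since
$\cM(X(\lambda)-\tilde X(\lambda))=0$, Proposition~\ref{p:mom} and
Lemma~\ref{l:smooth} give
\begin{equation}
\|B^N(X(\lambda)-\tilde X(\lambda))B^N\|=O(N^{-r/2}),\qquad
\|B^N\tilde X(\lambda)B^N\|=O(N^{-1/2}). \label{e:site}
\end{equation}

\emph{Step 2: a segment.} Put $j=3r+4$ and $D=C_0j^2$, and take $p$ from
Lemma~\ref{l:hide}. For $t\in[a,b]^p$, consider the segment of $p(2N+1)$ links
with matrix
\[
W(t)=\prod_{k=1}^pB^NT_{t_k}B^N=\prod_{k=1}^p\bigl(B^{2N+1}+B^NX(t_k)B^N\bigr).
\]
Replace each $X$ by $\tilde X$, expand the product, and discard the terms with
more than $r$ factors $\tilde X$. Call the result $\tilde W(t)$. As $p$ is
fixed, \eqref{e:site} gives
\begin{equation}
\|W(t)-\tilde W(t)\|=O(N^{-r/2}). \label{e:trunc}
\end{equation}
Put $\rho=N^{-1/2}$. Each term of $\tilde W(t)$ is a product of at most $r$
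factors $\tilde X$ and at most $r+1$ powers of $B$, whose exponents are at most
$p(2N+1)$. In $\cA_\rho$ the former have norm $O(1)$, and the latter have norm
$O(N)$ by Lemma~\ref{l:growth}. Hence $|\tilde W(t)|_\rho=O(N^{r+1})$.

\emph{Step 3: matching the moments.} The map
$\Phi(t)=\cM_{j,\rho}\tilde W(t)$ has the form required by Lemma~\ref{l:hide}.
It depends on $N$, but the same $p$ works for every such map. The lemma gives
$t$ and $t'$ with $\cM_{j,\rho}(\tilde W(t)-\tilde W(t'))=0$. Apply
Proposition~\ref{p:mom} with $N^3$ background links on each side. Then
$\varepsilon=C_1\sqrt j\,N^{-1/2}$, and so
\[
\|B^{N^3}(\tilde W(t)-\tilde W(t'))B^{N^3}\|
=O(N\cdot N^{-j/2}\cdot N^{r+1})=O(N^{-r/2}).
\]
By \eqref{e:trunc}, the same bound holds with $W$ in place of $\tilde W$.

\emph{Step 4: the paths.} For large $K$, take $N=\lfloor(K/3)^{1/3}\rfloor$.
The paths $B^{N^3}W(t)B^{N^3}$ and $B^{N^3}W(t')B^{N^3}$ have at most $K$
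links. Append links of load $a$ to both until they have $K$ links, which does
not increase their distance. The resulting load vectors have the stated form,
and their distance is $O(K^{-r/6})$. This is at most $K^{-\alpha}$ for large
$K$.

The bound on the number of pairs follows from \eqref{e:test}. For the last
assertion, choose $a'>a$ with $b-a'>2\delta$.
\end{proof}

\subsection{A Quasi-Polynomial Estimator}

The estimator uses one cumulant of high order.

\begin{theorem}\label{th:upper}
Let $K\ge2$ and $0<\delta<\frac12$. There is a pair scheme with a single input
separation that estimates $\beta(\Lambda)$ to within $\delta$, with probability
at least $2/3$ for every $\Lambda\in[a,b]^K$, from
\[
n\le\exp\bigl(C\delta^{-1}\log K\,\log(K/\delta)\bigr)
\]
pairs.
\end{theorem}

\begin{proof}
Let $Y$ have law $\sigma_{\lambda_1}*\cdots*\sigma_{\lambda_K}$. By
Lemma~\ref{l:growth} with $\rho=\rho_0$, row $m$ of $T_\Lambda$ is within
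$e^{CK-\rho_0m}$ of the law of $m+Y$ in total variation. Take
$m=\lceil C(K+\log n)\rceil$ with $C$ large. With probability at least $0.9$,
the observations then agree with $n$ independent copies of $m+Y$.

By Section~\ref{s:notation}, the function
$(1-z)\cQ_\lambda(e^{\gamma(\lambda)z})$ is jointly analytic and nonzero near
the compact set $\{\lambda\in[a,b],\,|z|\le1\}$. Its logarithm is therefore
analytic and uniformly bounded on $|z|\le1+c$. By Cauchy's estimate, the $i$th
cumulant of $\pi_\lambda$ is
\[
(i-1)!\,\gamma(\lambda)^{-i}\bigl(1+O(i(1+c)^{-i})\bigr).
\]
For even $i$, the cumulant of $\sigma_\lambda$ is twice this. Let $\kappa_i$ be
the $i$th cumulant of $Y$, and put $\gamma_*=\gamma(\max_k\lambda_k)$. For even
$i\ge C$,
\[
\gamma_*^{-i}\le\frac{\kappa_i}{(i-1)!}\le3K\gamma_*^{-i}.
\]
Suppose that $|\hat\kappa_i-\kappa_i|\le\frac12\gamma(a)^{-i}$. Then
$\hat\gamma=(\hat\kappa_i/(i-1)!)^{-1/i}$ is within a factor $(4K)^{1/i}$ of
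$\gamma_*$. Take $i=2\lceil C\delta^{-1}\log K\rceil$. Since
$\gamma\mapsto\gamma/(e^\gamma-1)$ is Lipschitz, the estimate
$1-\hat\gamma/(e^{\hat\gamma}-1)$ is within $\delta$ of $\beta$.

It remains to find $\hat\kappa_i$. The laws $\sigma_\lambda$ have uniform
exponential tails, so $(\EE Y^{2i})^{1/(2i)}\le M:=CKi$. Put
$\tau=\sqrt{10i/n}$ and assume $\tau\le1$. By Chebyshev's inequality, with
probability at least $0.9$ the sample moment of order $h$ is within $M^h\tau$
of $\EE Y^h$ for every $h\le i$. The cumulant $\kappa_i$ is a sum of at most
$i^i$ products of moments of total order $i$, with coefficients of size at most
$i^i$. Substituting the sample moments gives an error of at most
$i^{2i}(2M)^i\tau$. Hence $n=(Ki)^{Ci}$ pairs suffice.
\end{proof}

\section{Estimating the Individual Link Loads}
\label{s:loads}

We now turn to the problem posed in \cite{DMC}, which is to estimate all of
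$\Lambda$. It is noted there that the position of a link of zero load cannot be
identified. We first check that no ambiguity remains when the loads are
positive.

\begin{proposition}\label{p:ident}
For given $K$, the law of the output separation of a back-to-back pair
determines $\Lambda\in[a,b]^K$.
\end{proposition}

\begin{proof}
Unrolling \eqref{e:queue} gives
$1+A_{1,m}\le d(m)\le\max_{0\le i<m}(1+i+A_{i+1,m})$. So for $z>1$ with
$P_\lambda(z)\ge2z$,
\[
zP_\lambda(z)^m\le\EE z^{d(m)}\le2zP_\lambda(z)^m .
\]
Put $F_{K+1}(z)=z$ and $F_k=P_{\lambda_k}\circ F_{k+1}$. For large $z$, the
generating function of the output separation is within a factor $2^K$ of
$F_1\cdots F_{K+1}$. Its logarithm is therefore asymptotic to $\lambda_1F_2(z)$
as $z\to\infty$. If $\Lambda'$ gives the same law, with corresponding functions
$\tilde F_k$, then $\lambda_1F_2\sim\lambda_1'\tilde F_2$. Taking logarithms
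repeatedly gives $\lambda_kF_{k+1}\sim\lambda_k'\tilde F_{k+1}$ for every $k$.
Hence $\lambda_K=\lambda_K'$, and backward induction gives $\Lambda=\Lambda'$.
\end{proof}

For the lower bounds we use the Borsuk--Ulam theorem \cite{Mat}: a continuous
map into $\RR^D$ from a sphere in a normed space of finite dimension greater
than $D$ takes equal values at some pair of antipodal points. Its use for
matching moments is known; see \cite[Appendix~B]{CLLZ}.

\begin{theorem}\label{th:loads}
\begin{enumerate}
\item[(a)] Let $n\ge2$ and $h>0$, and suppose that
$\Lambda+[-h,h]^K\subset[a,b]^K$. Every subspace of $\RR^K$ of dimension at
least $C(\sqrt{K\log n}+\log n)$ contains a vector $u$ with $\max_k|u_k|=h$
such that the outputs of $n$ back-to-back pairs under $\Lambda+u$ and
$\Lambda-u$ are within $1/n$ in total variation.
\item[(b)] Let $K\ge C$. A pair scheme that estimates all $K$ loads with error
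less than $(b-a)/2$ needs at least $e^{cK}$ pairs if they are back-to-back, and
at least $e^{cK^{1/3}}$ pairs in general.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{l:growth} and Markov's inequality, on any path the output
separation of a back-to-back pair exceeds $x$ with probability at most
$C\exp(C\rho^2K-\rho x)$. Take $\rho=\min(\rho_0,\sqrt{\log n/K})$. The
probability is then at most $n^{-2}$ for an integer
$x=O(\sqrt{K\log n}+\log n)$. Apply the Borsuk--Ulam theorem to
$u\mapsto(T_{\Lambda+u}(1,s))_{s\le x}$ on the sphere $\max_k|u_k|=h$ of the
subspace. We obtain two laws that agree on $\{1,\ldots,x\}$. They are within
$n^{-2}$ in total variation, so their $n$-fold products are within $1/n$.

(b) For back-to-back pairs, apply (a) to the whole space, with $\Lambda$ the
centre of the cube, $h=(b-a)/2$ and $n=\lfloor e^{cK}\rfloor$. The two load
vectors differ by $b-a$ in some coordinate, so no answer is correct for both.

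In general, let $j$ be large, and put $\rho=j^{-1/2}$ and $\ell=C_0j^2+1$. Let
$W(t)$ be the matrix of the segment with loads $t\in[a,b]^\ell$. Apply the
Borsuk--Ulam theorem to $t\mapsto\cM_{j,\rho}W(t)$ on the boundary of this
cube. We obtain $t$ and $t'$ that have equal moments and differ by $b-a$ in
some coordinate. Lemma~\ref{l:growth} gives $|W(t)-W(t')|_\rho\le e^{Cj}$.
With $N=C_2j^3$ in Proposition~\ref{p:mom}, we have
$\varepsilon=C_1/\sqrt{C_2}$. So for a large integer constant $C_2$,
\[
\|B^N(W(t)-W(t'))B^N\|\le e^{-j}.
\]
Take $j=\lfloor cK^{1/3}\rfloor$ so that $2N+\ell\le K$, append links of load
$a$, and use \eqref{e:test}.
\end{proof}

\section{Comparison with Trains and Multicast}
\label{s:other}

The two methods in this section are known. We bound their cost in the present
model to show that the difficulty comes from probing a single path with pairs.
Throughout, $0<\delta<\frac12$, all loads lie in $[a,b]$, and the probability
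of success is at least $2/3$.

\subsection{Long Trains}

We scan the sending rate, as in \cite{Jain,Liebeherr}. Each train finds the
queues in steady state.

\begin{proposition}\label{p:train}
The available bandwidth can be estimated to within $\delta$ with
$O(K^3\delta^{-4})$ probes sent in trains. Only the output separation between
the first and last probes of each train is needed.
\end{proposition}

\begin{proof}
Let $n=\lceil C_3(K/\delta)^3\rceil$ with $C_3$ large. For a rate
$x\in[1-b,1]$, send probe $i$ in slot $t_0(i)=\lfloor i/x\rfloor$, for
$0\le i\le n$. Let $t_k(i)$ be its departure slot from queue $k$, with the
fixed transfer delays removed. Put $G=C\sqrt{n\log n}$. By Chernoff bounds,
with probability at least $1-1/n$ all initial queue lengths are at most $G$,
and the cross traffic at each queue in each subinterval of $[0,2n/(1-b)]$ is
within $G$ of its mean. We work on this event. For large $C_3$, each term
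$CKG$ below is less than $n\delta/2$.

Suppose that the busy period in which queue $k$ serves probe $i$ begins in slot
$u$, where we take $u=0$ if it began earlier. Let $h$ be the first probe in it.
Counting the packets served gives
\[
t_k(i)-u+1\le i-h+1+\lambda_k\bigl(t_k(i)-u+1\bigr)+2G .
\]
Thus $t_k(i)\le t_{k-1}(h)+(i-h)/\beta+CG$. By induction on $k$,
$t_k(i)\le i/\min(x,\beta)+CkG$, which also keeps all the probes inside the
time interval above. So the span $D_k=t_k(n)-t_k(0)$ satisfies
$D_K\le n/x+CKG$ if $x\le\beta$.

On the other hand, $D_k\ge n+\lambda_kD_{k-1}-G$, because the cross packets
that arrive during the train are served during it. The decreases of the span
along the path add up to at most $t_K(0)\le CKG$. Using the first inequality at
the most loaded link, we get for $x>\beta$
\[
D_K\ge n+(1-\beta)n/x-CKG\ge n/x+n(x-\beta)-CKG .
\]
Send one train at each rate $1-b,\,1-b+\delta,\ldots$ up to $1$. Output the
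largest rate $x$ for which $D_K\le n/x+n\delta/2$.
\end{proof}

\subsection{Multicast Trees}

As in \cite{DMC}, the probes are copied at each branch point. We use the
covariance method of \cite{DL}.

\begin{proposition}\label{p:tree}
Consider a known multicast tree of $K$ independent links, in which every link
either ends at a receiver or feeds at least two links. All its loads can be
estimated to within $\delta$ from $O(K^3\delta^{-2})$ pairs with a sufficiently
large input separation.
\end{proposition}

\begin{proof}
Let $Y_u$ be the output separation at receiver $u$ minus the input separation
$m$. By Lemma~\ref{l:one}, as $m\to\infty$ the joint law of the $Y_u$ converges
in total variation, uniformly in the loads, to the law in which link $k$ adds
an independent increment of law $\sigma_{\lambda_k}$. We may therefore work
with this limit. Differentiating $\cQ_\lambda$ shows that $\sigma_\lambda$ has
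variance
\[
v(\lambda)=2\lambda+\frac{\lambda^2}{1-\lambda}
+\frac{2\lambda^3}{3(1-\lambda)}+\frac{\lambda^4}{2(1-\lambda)^2},
\qquad v'(\lambda)\ge2 .
\]
For each link $k$, choose receivers $u$ and $u'$ whose paths part at the end of
$k$, with $u=u'$ if $k$ ends at a receiver. Then $\EE Y_uY_{u'}$ is the sum of
$v(\lambda_i)$ over the links from the root through $k$. The variance of
$Y_uY_{u'}$ is at most $CK^2$. By Chebyshev's inequality, $CK^3\delta^{-2}$
pairs give all $K$ sums to within $\delta$ with probability at least $0.9$.
Subtracting consecutive sums and inverting $v$ gives the loads.
\end{proof}

\section{Discussion and Conclusion}
\label{s:disc}

We first relate our results to \cite{Liu08}. That work shows that the mean
dispersion of short trains departs from the fluid prediction. One might hope to
correct for this with an exact queueing model and the full output distribution.
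Proposition~\ref{p:ident} shows that for Poisson traffic this is possible in
principle. Theorem~\ref{th:lower} and Proposition~\ref{p:train} show that on
long paths pairs nevertheless cost superpolynomially more than trains, whatever
the estimator and the input separations.

Theorem~\ref{th:loads}(a) is a long-path form of the valley seen in
\cite{DMC}. It concerns the laws of the observations, so no other cost function
or optimization method can remove it. Proposition~\ref{p:tree} is consistent
with the better behaviour reported there for multicast. We make no claim about
the shape of the cost function for exactly three queues.

The lower bounds are asymptotic and for the worst case. The threshold $K_0$ in
Theorem~\ref{th:lower} is not explicit and may be very large, so the theorem
gives no numerical bound for a path of ten or twenty links. It also does not
cover tools that measure one-way delays, vary the probe size, or use
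correlations between successive pairs.

Two questions remain open. For fixed nontrivial accuracy we have placed the
number of pairs needed for the available bandwidth between $K^{\omega(1)}$ and
$K^{O(\log K)}$, and we have not determined its exact order. We also do not
know whether trains of some fixed length can achieve a polynomial cost.

\begin{thebibliography}{99}

\bibitem{Keshav} S.~Keshav, ``A control-theoretic approach to flow control,''
\emph{ACM SIGCOMM Computer Communication Review}, vol.~21, no.~4, pp.~3--15,
1991.

\bibitem{Spruce} J.~Strauss, D.~Katabi, and F.~Kaashoek, ``A measurement study
of available bandwidth estimation tools,'' in \emph{Proc.\ ACM Internet
Measurement Conference}, 2003, pp.~39--44.

\bibitem{Jain} M.~Jain and C.~Dovrolis, ``End-to-end available bandwidth:
Measurement methodology, dynamics, and relation with TCP throughput,'' in
\emph{Proc.\ ACM SIGCOMM}, 2002, pp.~295--308.

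\bibitem{Liu07} X.~Liu, K.~Ravindran, and D.~Loguinov, ``A queueing-theoretic
foundation of available bandwidth estimation: Single-hop analysis,''
\emph{IEEE/ACM Transactions on Networking}, vol.~15, no.~4, pp.~918--931, 2007.

\bibitem{Machiraju} S.~Machiraju, D.~Veitch, F.~Baccelli, and J.~Bolot,
``Adding definition to active probing,'' \emph{ACM Computer Communication
Review}, vol.~37, no.~2, 2007.

\bibitem{Liu08} X.~Liu, K.~Ravindran, and D.~Loguinov, ``A stochastic
foundation of available bandwidth estimation: Multi-hop analysis,''
\emph{IEEE/ACM Transactions on Networking}, vol.~16, no.~1, pp.~130--143, 2008.

\bibitem{Liebeherr} J.~Liebeherr, M.~Fidler, and S.~Valaee, ``A system
theoretic approach to bandwidth estimation,'' arXiv:0801.0455, 2008.

\bibitem{BKV} F.~Baccelli, B.~Kauffmann, and D.~Veitch, ``Inverse problems in
queueing theory and Internet probing,'' \emph{Queueing Systems}, vol.~63,
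pp.~59--107, 2009.

\bibitem{GM} P.~W. Glynn and M.~Mandjes, ``Inference of Jackson networks from
end-to-end data,'' arXiv:2612.50664.

\bibitem{DMC} B.~K. Dey, D.~Manjunath, and S.~Chakraborty, ``Estimating network
link characteristics using packet-pair dispersion: A discrete time queueing
theoretic view,'' arXiv:0911.3528, 2009.

\bibitem{LPW} D.~A. Levin, Y.~Peres, and E.~L. Wilmer, \emph{Markov Chains and
Mixing Times}, American Mathematical Society, 2009.

\bibitem{Rudin} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill,
1991.

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge
University Press, 2014.

\bibitem{NSW} A.~Nagel, E.~M. Stein, and S.~Wainger, ``Balls and metrics
defined by vector fields I: Basic properties,'' \emph{Acta Mathematica},
vol.~155, pp.~103--147, 1985.

\bibitem{Mat} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer,
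2003.

\bibitem{CLLZ} S.~Chen, J.~Li, Y.~Li, and A.~R. Zhang, ``Learning polynomial
transformations,'' arXiv:2204.04209, 2022.

\bibitem{DL} N.~G. Duffield and F.~Lo Presti, ``Network tomography from
measured end-to-end delay covariance,'' \emph{IEEE/ACM Transactions on
Networking}, vol.~12, no.~6, pp.~978--992, 2004.

\end{thebibliography}
\end{document}
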